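# THE WORST-CASE PRICE OF HINDSIGHT COMPARATORS UNDER HEAVY-TAILED GRADIENT NOISE IS LOGARITHMIC

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With stochastic gradients and adaptive losses, a regret bound for each fixed comparator need not hold for a comparator selected after the run. Uniform bounds are known for particular comparator classes, most recently for path-length classes under heavy-tailed noise. We compare the two criteria for all classes at once. The decision set is a compact convex subset of $\mathbb R^d$ with any norm. Subgradients are bounded by $G$, and the noise comes from a known family, closed under a fixed rescaling, with conditional $p$-th moment at most $\sigma^p$ for some $p\in(1,2]$. We prove that every nonnegative expected-regret bound achievable path by path against adaptive losses is also achievable uniformly over paths, at the cost of a factor $O(\log(dT\log(3+\sigma/G)))$ and an additive term of the order of one-dimensional static regret. A high-probability version loses further logarithms in the confidence level and the additive term, and takes neither the horizon nor the confidence as input. The algorithms come from a minimax argument and are not claimed to be efficient. The factor is optimal in the worst case: on some classes in the Euclidean ball, with $T$ and $\sigma/G$ polylogarithmic in $d$, hindsight costs a factor $\Omega_p(\log d)$. In unrestricted dimension the cost is polynomial. For $\sigma=G$, normalized per-path regret $\varepsilon$ corresponds in the worst case to uniform regret $\Theta(\varepsilon^{(p-1)/p})$.

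## 1 INTRODUCTION

An online learner is meant to compete with the best decisions in hindsight (Zinkevich, 2003). If its gradients are noisy and the environment reacts to its behaviour, those decisions depend on the noise. Many analyses nevertheless fix the comparator before the interaction, because the noise term is then a martingale. They bound $\sup_u\mathbb E R_T(u)$, while the quantity of interest is $\mathbb E\sup_uR_T(u)$. We call these the *per-path* and *uniform* criteria. The same distinction applies to high-probability bounds.

Anonymous (2027) identified this distinction as an obstacle for dynamic regret under heavy tails, and removed it for comparators measured by path length. That proof clips the gradients and runs a second descent sequence on the noise. It relies on a pathwise second-order inequality for gradient descent, which a general comparator class need not have. The underlying question remains: is the uniform criterion harder to achieve, or only harder to prove? The two general tools do not decide it. A union bound pays the metric entropy of the class, which is already linear in $d$ for static comparators in a ball. Clipping with an auxiliary sequence, used as a black box with $G=D=\sigma=1$, turns per-path regret $V$ into uniform regret of order $T^{1/p}V^{1-1/p}$.

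We answer the question for arbitrary comparator classes. Table 1 summarizes the answer.

Table 1: From per-path to uniform regret. Here $G=D=\sigma=1$ and $q=(p-1)/p$, and $V$ is the per-path minimax regret. Constants and an additive $T^{1/p}$ are suppressed.

| Result | Comparators | Uniform regret |
|---|---|---|
| Anonymous (2027) | path length at most $P$, Euclidean | $\sqrt{T(1+P)}+T^{1/p}(1+P)^q$ |
| Theorem 1 | any class, any norm | at most $V\log(dT)$ |
| Corollary 2, with $\sigma\asymp(\log d)^q$ | some Euclidean class | at least $V\log d$ |
| Corollary 3 | worst class with $V\le\varepsilon T$, any $d$ and $T$ | exactly $\varepsilon^qT$ |

Our contributions are as follows.

- We prove that any achievable per-path bound can be made uniform at a logarithmic cost. The bound may depend on the comparator in an arbitrary way. The proof repeatedly resamples the run from a posterior predictive law. Each resampling halves an information quantity and costs one application of the per-path guarantee. It also characterizes both minimax values, up to the same losses, by a noisy analogue of sequential Rademacher complexity.
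- We prove a high-probability version. The per-path guarantees may come from different algorithms for each horizon and confidence level. The resulting algorithm uses neither input, and one event covers all times and all paths.
- We show that the logarithm of the dimension is necessary, and we determine the price when the dimension is unrestricted. Even with finite variance, some classes have per-path regret $O(T^{3/4})$ and uniform regret $\Omega(T^{7/8})$.

The upper bounds are existence theorems. For Euclidean path-length classes, the algorithm of Anonymous (2027) is efficient and has no logarithmic loss.

## 2 RELATED WORK

### 2.1 Dynamic regret and heavy-tailed noise

Zhang et al. (2018) obtained the minimax path-length rate with exact gradients. Under a $p$-th moment condition, Zhang & Cutkosky (2022) proved high-probability static bounds, and Liu (2026) proved optimal expected static bounds for classical algorithms. Aggarwal (2026a;b) treats expected dynamic and interval regret for comparators fixed in advance. The auxiliary sequence in Anonymous (2027) is a form of the ghost iterate of Nemirovski et al. (2009). Rakhlin & Sridharan (2017) study the general link between pathwise regret inequalities and martingale tails.

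### 2.2 Minimax regret for arbitrary classes

With exact feedback, minimax regret is described by martingale complexities (Cover, 1965; Abernethy et al., 2009; Rakhlin et al., 2015). Foster et al. (2015) extend this theory to comparator-dependent bounds. Hindsight is free in the convex setting with exact gradients, because a deterministic learner has a pathwise guarantee. Weissman & Merhav (2001) and Resler & Mansour (2019) study prediction through specific noisy channels. Our passage from Bayesian to worst-case regret follows a standard duality, used for example by Bubeck et al. (2015).

### 2.3 Adaptivity to the sample

Blanc & Valiant (2024) prove that adaptive and oblivious corruption of an i.i.d. sample are equivalent, after an increase in sample size that is polynomial in the original size and in the logarithm of the domain size. This is the closest general equivalence we know, although its model and proof differ from ours. For linear bandits, guarantees against adaptive adversaries have required separate algorithms; see Mayo (2026) for the Euclidean ball.

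Our upper bound uses decoupled tangent sequences (de la Peña & Giné, 1999) and innovations (Kailath, 1968). Our lower bound uses polynomial secret sharing (Shamir, 1979), revocation by publishing the revoked shares (Naor & Pinkas, 2000), and list pruning by an evasive set (Guruswami, 2011).

## 3 SETTING: TWO ORDERS OF QUANTIFIERS

### 3.1 Notation

Gradients are measured in an arbitrary norm $\|\cdot\|$ on $\mathbb R^d$, and decisions in its dual norm. Let $G,D>0$, $\sigma\ge0$, $p\in(1,2]$ and $q=(p-1)/p$. Write $\mathcal K=\{g:\|g\|\le G\}$ and

$$\Phi_n(h)=GD\sqrt{nh}+\sigma Dn^{1/p}h^q,\qquad \Lambda_n=\big\lceil\log_2\big(5dn\log(3+\sigma/G)\big)\big\rceil\ge3. \tag{1}$$

The letters $c,C$ denote positive universal constants. A subscript $p$ allows dependence on $p$.

### 3.2 Interaction protocol and evaluation criteria

At round $t$ the learner chooses $x_t\in\mathcal X$ as a Borel function of its random seed and past feedback. The environment chooses a continuous convex loss $f_t$ and a subgradient $g_t$ at $x_t$. The learner observes only $\widehat g_t=g_t+\xi_t$. For a path $u\in\mathcal X^n$,

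$$R_n(u)=\sum_{t\le n}\big[f_t(x_t)-f_t(u_t)\big]\ \le\ \overline R_n(u)=\sum_{t\le n}\langle g_t,x_t-u_t\rangle .$$

All our upper bounds are proved for $\overline R_n$. For a nonempty class $\mathcal U\subseteq\mathcal X^T$, the per-path and uniform values are

$$V_T(\mathcal U)=\inf_{\rm alg}\sup_{\rm env}\sup_{u\in\mathcal U}\mathbb E R_T(u),\qquad W_T(\mathcal U)=\inf_{\rm alg}\sup_{\rm env}\mathbb E\sup_{u\in\mathcal U}R_T(u).$$

### 3.3 Assumptions

The following assumptions hold throughout.

**Assumption 1** (Domain). $\mathcal X\subset\mathbb R^d$ is nonempty, compact and convex, with diameter at most $D$. After a translation, $0\in\mathcal X$.

**Assumption 2** (Adaptive, non-clairvoyant losses). There is a filtration $(\mathcal F_t)$ for which $\xi_t$ is adapted, $x_t,f_t,g_t$ are $\mathcal F_{t-1}$-measurable, and $g_t\in\mathcal K$. The filtration may contain private randomness of the environment. We write $\mathbb E_{t-1}=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$.

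**Assumption 3** (Known noise family). The law of $\xi_t$ given $\mathcal F_{t-1}$ lies in a known Borel family $\mathcal N$ of centred laws with $\mathbb E\|\xi\|^p\le\sigma^p$. The family contains the point mass at zero and is closed under $\xi\mapsto\xi/3$.

The main example is the *full family* of all centred laws obeying the moment bound. With the Euclidean norm, this is the model of Anonymous (2027). Families with additional covariance, symmetry or tail constraints are also allowed. Both criteria concern adaptive environments, so a guarantee that holds only for oblivious losses does not meet the hypotheses below.

## 4 ALGORITHM: DITHERED BAYES RESPONSE

### 4.1 The response to a known source

A *source* is a process $(g_t,\xi_t)$ satisfying Assumptions 2 and 3, regarded as a sequence of linear losses whose law does not depend on the learner. Let $\zeta_t$ be i.i.d. uniform on $\mathcal K$ and independent of the source, and include $\zeta_t$ in $\mathcal F_t$. The *Bayes response* is

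$$z_t=\widehat g_t+\zeta_t,\qquad m_t=\mathbb E[g_t\mid z_{<t}],\qquad x_t\in\arg\min_{x\in\mathcal X}\langle m_t,x\rangle, \tag{2}$$

with a Borel choice of minimizer. The dither $\zeta_t$ limits the information in one observation to $O(d\log(3+\sigma/G))$.

### 4.2 One run, many replicas

The analysis connects $g_t$ to $m_t$ through a chain of estimates. We draw fresh feedback for the true gradients, and predict $g_t$ from the real past and the past of this replica. We draw a second replica from the resulting predictive laws, discard the first, and predict again. We continue in this way.

Two facts control the chain. First, a replica minus its prediction is admissible feedback on which no learner can gain in expectation. The hindsight comparator of the real run is already fixed when the replica is drawn, so the per-path guarantee applies to it. Second, the real run and a replica have the same predictive laws, while only the replica adds information. The information therefore halves at each step, and about $\log_2(dT)$ steps reach $m_t$.

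### 4.3 Removing knowledge of the source

Sources are closed under mixtures, and our costs are convex in the decisions. A minimax theorem gives one strategy $x_t(z_{<t})$ that meets the Bayes bound on every source. The final algorithm is its deterministic average over the dither,

$$x_t^\star(\widehat g_{<t})=\mathbb E_\zeta\,x_t(\widehat g_{<t}+\zeta_{<t}). \tag{3}$$

## 5 MAIN RESULTS: FROM ONE PATH TO ALL PATHS

Upper bounds are proved in Appendix B and lower bounds in Appendix C.

### 5.1 The main bound

**Theorem 1** (Exchanging supremum and expectation). *Let $B:\mathcal X^T\to[0,\infty]$ be finite somewhere. Suppose some algorithm satisfies $\mathbb ER_T(u)\le B(u)$ for every fixed $u$ and every environment with linear losses. Then for each integer $j\ge0$ there is a deterministic algorithm such that, in every environment,*

$$\mathbb E\sup_{u\in\mathcal X^T}\big\{R_T(u)-3(\Lambda_T+j)B(u)\big\}\le28\,\Phi_T(2^{-j}). \tag{4}$$

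No regularity of $B$ is required. Taking $B$ constant on $\mathcal U$ and infinite elsewhere compares $W_T(\mathcal U)$ with $V_T(\mathcal U)$.

The proof also identifies a quantity that controls both values. Call a source *silent* if $\mathbb E[g_t\mid\widehat g_{<t}]=0$ for all $t$, and define

$$\mathfrak S_T(\mathcal U)=\sup\ \mathbb E\sum_{t\le T}\langle-g_t,U_t\rangle .$$

The supremum is over silent sources and countably valued, $\mathcal F_0$-measurable paths $U\in\mathcal U$. It measures how strongly the losses can favour a hidden comparator while the feedback remains a martingale difference sequence.

**Corollary 1** (A complexity for noisy feedback). *For every nonempty class $\mathcal U$,*

$$\mathfrak S_T(\mathcal U)\le V_T(\mathcal U)\le W_T(\mathcal U)\le3\Lambda_T\,\mathfrak S_T(\mathcal U)+28\,\Phi_T(1).$$

### 5.2 High probability without a horizon

**Theorem 2** (One event for all times and paths). *Let $B_n(\cdot,a):\mathcal X^n\to[0,\infty]$ be given for all integers $n,a\ge1$. Suppose that for each pair $(n,a)$ some algorithm satisfies*

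$$\mathbb P\big(R_n(u)>B_n(u,a)\big)\le e^{-a}$$

*for every fixed $u$ and every environment with linear losses. Then there is a single deterministic algorithm with the following property. In every environment and for every $\delta\in(0,1)$, with probability at least $1-\delta$, all $n\ge1$ and all $u\in\mathcal X^n$ satisfy*

$$R_n(u)\le3\Lambda_nB_n(u,8\Lambda_nh_n)+201\Lambda_n\Phi_n(h_n),\qquad h_n=\lceil\log(2n^4/\delta)\rceil. \tag{5}$$

For example, a per-path bound $O(\Phi_n(A_n(u)+a))$ becomes the uniform bound $O(\Lambda_n\Phi_n(A_n(u)+\Lambda_nh_n))$, whatever the complexity measure $A_n\ge0$ is.

### 5.3 Lower bounds and tightness

Without reference to the dimension, clipping and an auxiliary sequence give the following bound. It is the black-box form of the argument of Anonymous (2027).

**Proposition 1.** *For every nonempty class, with $V=V_T(\mathcal U)$,*

$$W_T(\mathcal U)\le6V+5\sigma DT\big(V/(GDT)\big)^q .$$

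One construction shows that neither this bound nor Theorem 1 can be improved in general. In the rest of this section, $\mathcal X$ is the Euclidean unit ball, $D=2$, and $\mathcal N$ is the full family.

**Theorem 3** (Separation). *Let $M\ge2$ and $k\ge8$ be integers. Put $L=kM$ and $T=LM$, and let $d\ge T^7\,32^M$. There is a finite class $\mathcal U\subset\mathcal X^T$ such that the following hold for all $G,\sigma,p$.*

*(a) For every $\delta\in(0,1)$, some algorithm satisfies, for each fixed $u\in\mathcal U$ and each environment, with probability at least $1-\delta$,*

$$R_T(u)\le\frac Cq\,(G+\sigma M^{-q})\,\frac TM+CM\,\Phi_L\big(M+\log(T/\delta)\big). \tag{6}$$

*(b) Let $\mu=\min\{G,\sigma M^{-q}/2\}$. There is a source on which every algorithm has*

$$\mathbb E\max_{u\in\mathcal U}R_T(u)\ge\tfrac78\mu T,\qquad \mathbb P\Big(\max_{u\in\mathcal U}R_T(u)\ge\tfrac12\mu T\Big)\ge\tfrac14 .$$

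**Corollary 2** (The logarithm is necessary). *Fix $p$. For all large $d$ there are $T$ and $\sigma/G$, both polylogarithmic in $d$, and a class $\mathcal U$ such that*

$$W_T(\mathcal U)\ge c_p\log d\cdot\big(V_T(\mathcal U)+\Phi_T(1)\big).$$

*On these instances $\Lambda_T=O(\log d)$, and the factor multiplying $B$ in Theorems 1 and 2 cannot be replaced by $o(\log d)$.*

**Corollary 3** (The price in unrestricted dimension). *Let $\sigma=G$ and $\varepsilon\in(0,1)$. Over all $d,T,\mathcal U$ with $V_T(\mathcal U)\le\varepsilon GDT$, the supremum of $W_T(\mathcal U)/(GDT)$ lies between $c\varepsilon^q$ and $11\varepsilon^q$. For $p=2$ and infinitely many $T$, there is a class with $V_T=O(GT^{3/4})$ and $W_T=\Omega(GT^{7/8})$.*

Each path in the hard class carries keys to its own future, together with a list of rounds whose keys are revoked. A fixed path cannot be favoured for long without disclosing usable keys. A path selected during the run revokes the keys that the learner happened to see. The keys must grow geometrically with the number of remaining epochs, so $d$ dimensions support about $\log d$ epochs. This matches the halving in the upper bound.

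## 6 CONCLUSION

Under stochastic gradient feedback, choosing the comparator in hindsight costs at most a logarithmic factor and an additive static-rate term, for every comparator class and norm. The logarithm of the dimension is necessary in the worst case. We do not know whether the logarithm of the horizon is necessary in fixed dimension, or whether the conversion can be made efficient.

## A AUXILIARY TOOLS

We use the chain rule, convexity and data processing for relative entropy, together with three standard inequalities:

$$\mathrm{KL}(P\|Q_1\otimes Q_2)\ge\mathrm{KL}(P_1\|Q_1)+\mathrm{KL}(P_2\|Q_2), \tag{7}$$

$$\mathbb E_PY\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^Y,\qquad P(A)\le\frac{\mathrm{KL}(P\|Q)+\log2}{\log(1/Q(A))}. \tag{8}$$

In (7), $P_1,P_2$ are the marginals of $P$. The Hellinger metric is defined by $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Its square is jointly convex and is at most the relative entropy in either order.

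### A.1 Truncated means

Call a law *nominal* if it is a mixture of laws of $g+\xi+\zeta$, where $g\in\mathcal K$ is fixed, $\xi$ has a law in $\mathcal N$, and $\zeta$ is an independent dither. For $0<h\le n$, put

$$\tau=4GD\sqrt{n/h}+\sigma D(n/h)^{1/p},\qquad b=(GD)^2/\tau+(\sigma D)^p\tau^{1-p}.$$

Then

$$\tau\ge4GD,\qquad nb\le\Phi_n(h),\qquad\tau h\le4\Phi_n(h). \tag{9}$$

For $x\in\mathcal X$, let $F_x(z)$ be the projection of $\langle z,x\rangle$ onto $[-\tau,\tau]$. We write $QF=\int F\,dQ$.

**Lemma A.1.** *If $P$ is nominal with mean $m$ and $Q$ is any law, then every $x\in\mathcal X$ satisfies*

$$|QF_x-\langle m,x\rangle|\le10b+2\tau H^2(P,Q),\qquad QF_x^2\le\tau\big(16b+2\tau H^2(P,Q)\big).$$

*Proof.* Under $P$, the variable $\langle z,x\rangle$ differs from $\eta=\langle\xi,x\rangle$ by at most $2GD\le\tau/2$, and $\mathbb E|\eta|^p\le(\sigma D)^p$. Truncation changes it by at most $|\eta|\mathbf 1\{|\eta|>\tau/2\}$, so $|PF_x-\langle m,x\rangle|\le2b$. Also $|F_x|\le2GD+\min\{|\eta|,\tau\}$, so $PF_x^2\le8\tau b$.

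Write $dQ=(\sqrt{dP}+\Delta)^2$, where $\int\Delta^2=H^2$. By Cauchy–Schwarz,

$$|QF_x-PF_x|\le2H\sqrt{PF_x^2}+\tau H^2\le PF_x^2/\tau+2\tau H^2.$$

Finally, $QF_x^2\le2PF_x^2+2\tau^2H^2$. □

### A.2 From Bayes responses to one algorithm

**Lemma A.2.** *Let $J=\sum_lJ_l(x_{1:n_l},g_{1:n_l})$. Assume each $J_l$ is bounded, Borel, and convex and uniformly Lipschitz in the decisions. Assume also that there is a single term, or countably many nonnegative terms. If the Bayes response has $\mathbb EJ\le v$ on every source, then some deterministic algorithm has $\mathbb EJ\le v$ in every environment.*

*Proof.* Consider strategies $(x_t)$ with $x_t\in L^\infty(\mathbb R^{d(t-1)};\mathcal X)$. They form a convex set that is compact in the product of the weak-* topologies.

For any source, $z_{<t}$ has a Lebesgue density because of the dither. Hence $x_t\mapsto x_t(z_{<t})$ is continuous from the weak-* topology to the weak topology of $L^1(\mathbb P)$. The expectation of a finite partial sum of $J$ is convex and $L^1$-continuous in the decisions. It is therefore lower semicontinuous in the strategy.

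Fix a partial sum and finitely many sources. Each mixture of these sources is a source, with the mixing index in $\mathcal F_0$, and the expected cost is affine in the mixing weights. Sion's (1958) theorem exchanges minimum and maximum for a function that is convex and lower semicontinuous on a compact convex set and affine on a simplex. It gives one strategy with cost at most $v$ on all the chosen sources. By compactness, one strategy works for all sources and all partial sums. Monotone convergence gives the bound for $J$.

Run its average (3) in any environment. The resulting process $(g_t,\xi_t)$ is a source. Attach independent dithers and apply Jensen's inequality conditionally on that process. The expected cost of the average is at most that of the dithered strategy on this source, which is at most $v$. □

### A.3 Clipping and aggregation

For a threshold $\theta\ge2G$, let $v_t=\widehat g_t\min\{1,\theta/\|\widehat g_t\|\}$. Then $\|\widehat g_t-v_t\|\le\|\xi_t\|\mathbf 1\{\|\xi_t\|>\theta/2\}$ and $\|v_t\|\le G+\min\{\|\xi_t\|,\theta\}$. Consequently,

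$$\|\mathbb E_{t-1}v_t-g_t\|\le2\sigma^p\theta^{1-p},\qquad\mathbb E_{t-1}\|v_t\|^2\le2G^2+2\sigma^p\theta^{2-p}. \tag{10}$$

**Lemma A.3.** *Suppose $N$ experts announce predictable points $y_{t,i}$ in the Euclidean unit ball for $L$ rounds, and $\max\{1,\log N\}\le a\le L$. Some algorithm satisfies, with probability at least $1-Ne^{-a}$,*

$$\max_i\sum_{t\le L}\langle g_t,x_t-y_{t,i}\rangle\le C\Phi_L(a).$$

*Proof.* Use the Prod rule (Cesa-Bianchi et al., 2007) with $\theta=2G\sqrt{L/a}+\sigma(L/a)^{1/p}$. Start from unit weights and play the weighted mean. Multiply weight $i$ by $1+r_{t,i}$, where

$$r_{t,i}=\langle v_t,x_t-y_{t,i}\rangle/(4\theta)\in[-\tfrac12,\tfrac12].$$

The total weight is constant, so $\prod_t(1+r_{t,i})\le N$. Since $(1+r)^{-1}\le1-r+2r^2$ on this interval, the variable

$$\prod_t(1+r_{t,i})^{-1}\exp\big(\mathbb E_{t-1}[r_{t,i}-2r_{t,i}^2]\big)$$

has mean at most one. Markov's inequality and a union bound give $\sum_t\mathbb E_{t-1}[r_{t,i}-2r_{t,i}^2]\le2a$ for all $i$, with the stated probability. By (10), the regret is then at most $8\theta a+4LG^2/\theta+8L\sigma^p\theta^{1-p}\le C\Phi_L(a)$. □

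## B PROOFS OF THE UPPER BOUNDS

### B.1 The replica chain

Fix a dithered source, a horizon $n$, and an event $E\in\mathcal F_n$ with $\mathbb P(E)\ge e^{-h}$, where $0\le h\le n$. We work under $\widetilde{\mathbb P}=\mathbb P(\cdot\mid E)$. Theorem 1 needs only the case where $E$ is the whole space and $h=0$. The response (2) is always the one defined under $\mathbb P$.

A *state* is a triple $s=(g,\lambda,\lambda')$. Here $g\in\mathcal K$, and $\lambda,\lambda'$ are laws for the pair $(\xi,\zeta)$, with $\lambda=\nu\otimes\mathrm{Unif}(\mathcal K)$ for some $\nu\in\mathcal N$. States form a standard Borel space, so the conditional laws below have Borel versions. Let $P_s$ and $P'_s$ be the laws of $g+\xi+\zeta$ under $\lambda$ and $\lambda'$, and put $\kappa(s)=\mathrm{KL}(\lambda'\|\lambda)$. For a distribution $\alpha$ over states, $P_\alpha$ and $P'_\alpha$ are the corresponding mixtures.

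The real state $s_t$ consists of $g_t$ and the laws of $(\xi_t,\zeta_t)$ given $\mathcal F_{t-1}$ under $\mathbb P$ and $\widetilde{\mathbb P}$, in that order. Let $Q_t^\circ$ and $Q_t$ be the laws of $z_t$ given $z_{<t}$ under the same two measures. Then $Q_t^\circ$ is nominal with mean $m_t$. Since $\mathrm{KL}(\widetilde{\mathbb P}\|\mathbb P)\le h$, the chain rule and data processing give

$$\sum_t\widetilde{\mathbb E}\,\kappa(s_t)\le h,\qquad\sum_t\widetilde{\mathbb E}\,\mathrm{KL}(Q_t\|Q^\circ_t)\le h. \tag{11}$$

Start from $\alpha_t^0=\delta_{s_t}$ and construct levels $i=0,1,\dots$ as follows.

1. Given the real run and all earlier levels, draw states $s_t^i\sim\alpha_t^i$ independently over $t$. Write $g_t^i$ for their first components.
2. Independently over $t$, draw $(\xi_t^i,\zeta_t^i)$ from the law $\lambda'$ of $s_t^i$. Put $z_t^i=g_t^i+\xi_t^i+\zeta_t^i$.
3. Let $\alpha_t^{i+1}$ be the conditional law of $s_t^i$ given $\mathcal G^{i+1}_{t-1}=\sigma(z_{<t},z^i_{<t})$.

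Put $\mathcal G^0_t=\mathcal F_t$, and let $\bar g_t^i\in\mathcal K$ be the mean of $g$ under $\alpha_t^i$. Thus $\bar g_t^0=g_t$. By induction, $s_t^i$ has the same marginal law as $s_t$, so the first bound in (11) holds at every level. Define

$$I_i=\sum_{t\le n}\widetilde{\mathbb E}\,\mathrm{KL}\big(P'_{\alpha_t^i}\,\big\|\,Q_t\big).$$

**Lemma 1** (Initial information). *$I_0\le2^{\Lambda_n}$.*

*Proof.* The function $\pi(z)=(1+\|z\|/G)^{-d-1}/\mathrm{vol}(\mathcal K)$ is a probability density, because $d\int_0^\infty r^{d-1}(1+r)^{-d-1}dr=1$. Since $Q_t$ is the conditional average of $P'_{s_t}$ given $z_{<t}$, replacing $Q_t$ by $\pi$ can only increase $I_0$. The density of $P_s$ is at most $1/\mathrm{vol}(\mathcal K)$. Hence

$$\mathrm{KL}(P'_s\|\pi)\le\kappa(s)+(d+1)\int\log(1+\|z\|/G)\,dP'_s .$$

Under $\mathbb P$, the product $\prod_t(1+\|z_t\|/G)$ has mean at most $(3+\sigma/G)^n$. Conditioning on $E$ multiplies this mean by at most $e^h$. Jensen's inequality, (11) and $h\le n$ now give

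$$I_0\le h+(d+1)\big(h+n\log(3+\sigma/G)\big)\le5dn\log(3+\sigma/G).\qquad\square$$

**Lemma 2** (Halving). *$I_{i+1}\le I_i/2$ for every $i$.*

*Proof.* We first show by induction that $z_t$ has law $P'_{\alpha_t^i}$ given $\mathcal G^i_{t-1}$. This holds for $i=0$ by definition. Suppose it holds for $i$. The level-$i$ draws before time $t$ are generated from $\mathcal G^i_{t-1}$-measurable laws using fresh randomness. Given these draws and $\mathcal G^i_{t-1}$, both $z_t$ and $z_t^i$ therefore have law $P'_{\alpha_t^i}$, and $s_t^i$ has law $\alpha_t^i$. By the tower property,

$$\text{given }\mathcal G^{i+1}_{t-1},\ \text{both }z_t\text{ and }z_t^i\text{ have law }P'_{\alpha_t^{i+1}}. \tag{12}$$

This completes the induction.

Now define a reference law for $(z,z^i)$. Under it, $z$ has its true law, and given $z$ the $z_t^i$ are independent with laws $Q_t$. Equivalently, each pair $(z_t,z^i_t)$ has law $Q_t\otimes Q_t$ given the earlier pairs. Let $K$ be the relative entropy of the true law with respect to this reference.

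Condition on the whole sequence $z$. The true law of $z^i$ is then a mixture of the products $\bigotimes_tP'_{\alpha^i_t}$, so convexity gives $K\le I_i$.

On the other hand, the chain rule in time, followed by (7) and (12), gives

$$K=\sum_t\widetilde{\mathbb E}\,\mathrm{KL}\big(\mathrm{Law}(z_t,z_t^i\mid\mathcal G^{i+1}_{t-1})\,\big\|\,Q_t\otimes Q_t\big)\ge2I_{i+1}.\qquad\square$$

### B.2 Each replica is an admissible game

Let $U$ be a countably valued path determined by the real run. At level $i$, run a per-path algorithm with an independent seed on the feedback

$$\tfrac13(z_t^i-\bar g_t^{i+1})=\gamma_t^i+\tfrac13\xi_t^i,\qquad\gamma_t^i=\tfrac13\big(g_t^i+\zeta_t^i-\bar g_t^{i+1}\big)\in\mathcal K .$$

Its decision $x_t^i$ is determined by $\mathcal G^{i+1}_{t-1}$ and the seed. Its regret against $U$ is $\rho_i=\sum_t\langle\gamma_t^i,x_t^i-U_t\rangle$.

Let $\mathbb P_i$ be the law of the construction through level $i$ when step 2 of that level uses $\lambda$ in place of $\lambda'$. Under $\mathbb P_i$, we compute $\bar g_t^{i+1}$ by the same $\mathcal K$-valued Borel function of $(z_{<t},z^i_{<t})$ as before.

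**Lemma 3.** *On the variables through level $i$, $\mathrm{KL}(\widetilde{\mathbb P}\|\mathbb P_i)\le h$. Under $\mathbb P_i$, condition on the real run, the earlier levels and $s^i_{1:n}$. The level-$i$ game is then an admissible environment with linear losses, and $U$ is fixed.*

*Proof.* The relative entropy equals $\sum_t\widetilde{\mathbb E}\kappa(s_t^i)\le h$. Before round $t$, reveal the seed, $\zeta^i_{\le t}$ and $\xi^i_{<t}$. In this filtration $\gamma_t^i$ is predictable, and the conditional law of $\xi_t^i/3$ belongs to $\mathcal N$. □

By (2), $\langle m_t,x_t-U_t\rangle\le0$. For any number $\Lambda$ of levels, it follows that

$$\overline R_n(U)\le\sum_t\langle g_t-m_t,x_t-U_t\rangle=Y+Y'+\sum_{i<\Lambda}\big(3\rho_i+Y_{i,1}+Y_{i,2}+Y_{i,3}\big), \tag{13}$$

where

$$Y=\sum_t\langle g_t-m_t,x_t\rangle,\qquad Y'=\sum_t\langle m_t-\bar g_t^\Lambda,U_t\rangle,$$

$$Y_{i,1}=\sum_t\langle\bar g_t^{i+1}-g_t^i,x_t^i\rangle,\qquad Y_{i,2}=\sum_t\langle g_t^i-\bar g_t^i,U_t\rangle,\qquad Y_{i,3}=\sum_t\langle\zeta_t^i,U_t-x_t^i\rangle .$$

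Indeed, the $i$-th summand in (13) equals $\sum_t\langle\bar g_t^{i+1}-\bar g_t^i,U_t\rangle$, and these terms telescope.

The graph of any real function on a subset of $\mathcal X^n$ is separable. Each supremum over paths below can therefore be restricted to a fixed countable set, from which near-maximizers are selected measurably.

### B.3 The bounds in expectation

*Proof of Theorem 1.* Fix a source. Take $n=T$, $h=0$ and $\Lambda=\Lambda_T+j$, so that $\widetilde{\mathbb P}$ and $\mathbb P_i$ agree. Let $U$ maximize $\overline R_T(u)-3\Lambda B(u)$ to within $\epsilon>0$. Then $B(U)$ is bounded, and Lemma 3 gives $\mathbb E\rho_i\le\mathbb EB(U)$.

The variables $Y,Y_{i,1},Y_{i,2},Y_{i,3}$ have mean zero. To see this, condition their $t$-th terms respectively on:

- $z_{<t}$;
- $\mathcal G^{i+1}_{t-1}$ and the seed;
- the real run and the earlier levels;
- $U$ and $x_t^i$.

Lemmas 1 and 2 give $I_\Lambda\le2^{-j}$. Choose $\tau,b$ as in (9), with $2^{-j}$ in place of $h$. Apply Lemma A.1 with $Q=Q_t$, once for $P=Q_t$ and once for $P=P_{\alpha_t^\Lambda}$. This gives

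$$\sup_{x\in\mathcal X}|\langle m_t-\bar g_t^\Lambda,x\rangle|\le20b+2\tau\,\mathrm{KL}(P_{\alpha_t^\Lambda}\|Q_t),$$

so $\mathbb E|Y'|\le28\Phi_T(2^{-j})$. Taking expectations in (13) and letting $\epsilon\to0$ proves (4) for the Bayes response. Lemma A.2 completes the proof. □

*Proof of Corollary 1.* On a silent source, any learner with an independent seed has $\mathbb E\langle g_t,x_t\rangle=0$. Conditioning on $U$ gives an admissible environment with a fixed comparator, so $\mathfrak S_T\le V_T$. The inequality $V_T\le W_T$ is immediate.

For the last inequality, repeat the preceding proof with a near-maximizer $U\in\mathcal U$ of $\overline R_T$ and with $x_t^i\equiv0$. Place the variables conditioned on in Lemma 3 in the initial $\sigma$-field. The level-$i$ game is a silent source, since $\mathbb E[\gamma_t^i\mid\mathcal G^{i+1}_{t-1}]=0$ and its past feedback is $\mathcal G^{i+1}_{t-1}$-measurable. Thus $\mathbb E\rho_i\le\mathfrak S_T$. □

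### B.4 The bound in probability

*Proof of Theorem 2.* Fix a source and integers $1\le h\le n$. Write $\Lambda=\Lambda_n$, $\Phi=\Phi_n(h)$ and $B=B_n(\cdot,8\Lambda h)$, and define

$$X_{n,h}=\Big(\sup_u\{\overline R_n(u)-3\Lambda B(u)\}-200\Lambda\Phi\Big)_+\in[0,GDn].$$

We claim that the Bayes response has $\mathbb P(X_{n,h}>0)\le e^{-h}$. Suppose otherwise. Build the chain for $E=\{X_{n,h}>0\}$, and choose $U$ so that

$$\overline R_n(U)>3\Lambda B(U)+200\Lambda\Phi\qquad\widetilde{\mathbb P}\text{-almost surely}. \tag{14}$$

At each level, use the algorithm for the pair $(n,8\Lambda h)$. Take $\tau,b$ as in (9). We bound the terms of (13).

*The replica regrets.* By Lemma 3, $\mathbb P_i(\rho_i>B(U))\le e^{-8\Lambda h}$. By (8), the same event has $\widetilde{\mathbb P}$-probability at most $1/(4\Lambda)$. So $\rho_i\le B(U)$ for all $i<\Lambda$ with $\widetilde{\mathbb P}$-probability at least $3/4$.

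*The terms $Y_{i,1}$.* Put

$$Z_t=F_{x_t^i}(z_t^i),\qquad A_t=P'_{s_t^i}F_{x_t^i},\qquad\bar A_t=P'_{\alpha_t^{i+1}}F_{x_t^i}.$$

Here $A_t$ is the conditional mean of $Z_t$ given the real run, the earlier levels, $s^i_{1:n}$, $z^i_{<t}$ and the seed. Likewise, $\bar A_t$ is its conditional mean given $\mathcal G^{i+1}_{t-1}$ and the seed. Thus $\sum_t(Z_t-A_t)$ and $\sum_t(Z_t-\bar A_t)$ are martingales in their respective filtrations. By Lemma A.1, (9) and (11), each has second moment at most

$$\sum_t\widetilde{\mathbb E}Z_t^2\le\tau(16nb+2\tau h)\le96\Phi^2 .$$

Hence $\widetilde{\mathbb E}|\sum_t(A_t-\bar A_t)|\le20\Phi$. Lemma A.1 also gives

$$\sum_t\widetilde{\mathbb E}\,|A_t-\langle g_t^i,x_t^i\rangle|\le10nb+2\tau h\le18\Phi .$$

By conditional Jensen, the same bound holds for $\bar A_t-\langle\bar g_t^{i+1},x_t^i\rangle$. Therefore $\widetilde{\mathbb E}|Y_{i,1}|\le56\Phi$.

*The term $Y$.* Repeat this argument with $Z_t=F_{x_t}(z_t)$, $A_t=P'_{s_t}F_{x_t}$ and $\bar A_t=Q_tF_{x_t}$. In place of the last step, use

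$$\sum_t\widetilde{\mathbb E}\sup_{x\in\mathcal X}|Q_tF_x-\langle m_t,x\rangle|\le18\Phi, \tag{15}$$

which follows from Lemma A.1 with $P=Q_t^\circ$ and from (11). This gives $\widetilde{\mathbb E}|Y|\le56\Phi$.

*The term $Y'$.* Lemmas 1 and 2 give $I_\Lambda\le1$. The triangle inequality through $P'_{\alpha_t^\Lambda}$ and convexity of $H^2$ yield

$$\sum_t\widetilde{\mathbb E}H^2(P_{\alpha_t^\Lambda},Q_t)\le2h+2I_\Lambda\le4h .$$

Lemma A.1 then bounds $\sum_t\widetilde{\mathbb E}\sup_x|Q_tF_x-\langle\bar g_t^\Lambda,x\rangle|$ by $42\Phi$. Together with (15), this gives $\widetilde{\mathbb E}|Y'|\le60\Phi$.

*The terms $Y_{i,2}$.* Given the real run and the earlier levels, the summands are independent and centred, with variance at most $(GD)^2$. Hence $\widetilde{\mathbb E}|Y_{i,2}|\le\Phi$.

*The terms $Y_{i,3}$.* Under $\mathbb P_i$ this is a martingale with increments bounded by $GD$. Thus $\mathbb E_ie^{\theta|Y_{i,3}|}\le2e^{\theta^2n(GD)^2/2}$ for every $\theta>0$. Apply (8) and optimize $\theta$ to get

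$$\widetilde{\mathbb E}|Y_{i,3}|\le GD\sqrt{2n(h+\log2)}\le2\Phi .$$

The absolute values of all the $Y$-terms have total mean at most $(116+59\Lambda)\Phi\le100\Lambda\Phi$. Their sum is therefore at most $200\Lambda\Phi$ with $\widetilde{\mathbb P}$-probability at least $1/2$. Combined with the bound on the $\rho_i$, inequality (13) contradicts (14) on an event of probability at least $1/4$. This proves the claim.

Now let

$$J=\sum_{n\ge1}\sum_{h=1}^n\frac{e^hX_{n,h}}{GD\,n^3(n+1)} .$$

The Bayes response does not depend on $n$ or $h$, so the claim gives $\mathbb EJ\le\sum_n1/(n(n+1))=1$. By Lemma A.2, one deterministic algorithm has $\mathbb EJ\le1$ in every environment.

With probability at least $1-\delta$, we have $J\le1/\delta$. On this event, $X_{n,h_n}\le GD$ whenever $h_n\le n$, which implies (5). If $h_n>n$, then (5) follows from $\overline R_n\le GDn\le\Phi_n(h_n)$. □

### B.5 The dimension-free bound

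*Proof of Proposition 1.* Take an algorithm with per-path regret at most $V'$, where $V'>V$, and average its decisions over its seed. The resulting deterministic rule satisfies $\sum_t\langle w_t,x_t-u_t\rangle\le V'$ for every input sequence $w\in\mathcal K^T$ and every $u\in\mathcal U$.

Clip at $\theta=\max\{2G,\sigma(GDT/V')^{1/p}\}$ and play this rule on the inputs $Gv_t/\theta$. Put $e_t=\mathbb E_{t-1}v_t-v_t$, and let $y_t$ be the output of a second copy on the inputs $Ge_t/(2\theta)$. Then

$$\overline R_T(u)=\sum_t\langle v_t,x_t-u_t\rangle+\sum_t\langle e_t,y_t-u_t\rangle+\sum_t\langle e_t,x_t-y_t\rangle+\sum_t\langle g_t-\mathbb E_{t-1}v_t,x_t-u_t\rangle .$$

The first two sums total at most $3\theta V'/G$. The third has mean zero and does not involve $u$. The fourth is at most $2DT\sigma^p\theta^{1-p}$ by (10). Substitute $\theta$ and let $V'\downarrow V$. □

## C PROOFS OF THE LOWER BOUNDS

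### C.1 The comparator class

Divide the rounds into $M$ epochs of length $L$. Let $\mathbb F$ be a field of characteristic two with $2T^3\le|\mathbb F|<4T^3$. Identify the rounds with distinct elements of $\mathbb F$, and fix a balanced map $\chi:\mathbb F\to\{\pm1\}$.

**Secrets.** For epochs $e<f$, define by descending induction on $e$

$$j_{ef}=\lceil k2^{e-f}\rceil,\qquad w_{ef}=\lceil2s_f/j_{ef}\rceil,\qquad s_e=2k+\sum_{f>e}(2k+j_{ef})w_{ef}.$$

The *secret* $\phi_e\in\mathbb F^{s_e}$ lists the coefficients of the following polynomials:

- a *sign polynomial* $\psi_e$ over $\mathbb F$, of degree less than $2k$;
- for each $f>e$, a *key polynomial* $\psi_{ef}$ of degree less than $2k+j_{ef}$, with coefficients in $\mathbb F^{w_{ef}}$.

Since $j_{ef}\le k$ and $w_{ef}\le3\cdot2^{f-e}s_f/k$, we have $s_e\le2k+9\sum_{f>e}2^{f-e}s_f$. Induction gives $s_e\le2k\,32^{M-e}$. In particular, $\sum_es_e\le\beta$, where $\beta=k\,32^M$.

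**Headers.** Let $S_e$ be a set of $2k$ rounds of epoch $e$, called its *revoked* rounds. Divide each key polynomial by $Z_e(X)=\prod_{t\in S_e}(X-t)$:

$$\psi_{ef}=Z_e\,K_{ef}+r_{ef},\qquad\deg K_{ef}<j_{ef},\quad\deg r_{ef}<2k. \tag{16}$$

The quotient $K_{ef}$ has $j_{ef}w_{ef}\ge2s_f$ coordinates. Maps $\mathrm{Enc}_f:\mathbb F^{s_f}\to\mathbb F^{2s_f}$ will be fixed in Lemma 4. Padding their values with zeros, define the ciphertexts

$$c_{ef}=K_{ef}+\mathrm{Enc}_f(\phi_f).$$

The *header* of epoch $f$ is $(S_e,r_{ef},c_{ef})_{e<f}$.

Given this header, the values of $\psi_{ef}$ at any $j_{ef}$ unrevoked rounds of epoch $e$ determine $K_{ef}$ by interpolation, and hence determine $\mathrm{Enc}_f(\phi_f)$. Its values at revoked rounds depend only on $r_{ef}$.

**Paths.** The *label* $\ell_t$ of a round $t$ in epoch $e$ consists of the header of epoch $e$ and the values $(\psi_{ef}(t))_{f>e}$. It has at most $\beta$ coordinates, and we pad it to an element of $\mathbb F^\beta$.

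Choose unit vectors $v(\ell)\in\mathbb R^d$, for $\ell\in\mathbb F^\beta$, with $|\langle v(\ell),v(\ell')\rangle|\le1/(2T^2)$ whenever $\ell\ne\ell'$. Normalized random sign vectors work. There are at most $e^{\beta T}$ labels, each pair fails with probability at most $2e^{-d/(8T^4)}$, and $d\ge16\beta T^5$.

The class $\mathcal U$ consists of the paths

$$u_t=\chi(\psi_e(t))\,v(\ell_t)\qquad(t\text{ in epoch }e),$$

over all choices of secrets and revoked sets.

**Lists and decoding.** To the feedback $\widehat g_t$ associate the list

$$\mathcal L_t=\{\ell:|\langle\widehat g_t,v(\ell)\rangle|>\|\widehat g_t\|/T\}.$$

If it has $N\ge1$ elements, summing their vectors with suitable signs gives $N/T<\sqrt{N+N^2/(2T^2)}$. Thus $|\mathcal L_t|<2T^2$.

At a round $t$ of epoch $f$, make the following choices in every possible way:

- a label in $\mathcal L_t$, from which a header is read;
- an epoch $e<f$;
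- $j_{ef}$ rounds of epoch $e$ not revoked by that header, with one listed label for each.

Discard choices that are not well formed. Each remaining choice yields a proposed value of $\mathrm{Enc}_f(\phi_f)$ through (16). Let $\mathcal Z_t\subset\mathbb F^{2s_f}$ be the set of proposals. Its definition does not involve $\mathrm{Enc}_f$, and

$$|\mathcal Z_t|\le(2T^3)^{k+1}\le|\mathbb F|^{s_f}/2 .$$

**Lemma 4.** *The maps $\mathrm{Enc}_f$ can be chosen so that $|\mathrm{Enc}_f^{-1}(\mathcal Z_t)|<8\beta T^4$ for every round $t$ of epoch $f$ and every feedback history.*

*Proof.* The set $\mathcal Z_t$ is determined by $(t,\mathcal L_1,\dots,\mathcal L_t)$. There are at most $T(e^{\beta T}+1)^{2T^3}\le2^{7\beta T^4}$ such tuples. Take $\mathrm{Enc}_f$ uniformly at random. A given $\mathcal Z_t$ has at least $r$ preimages with probability at most

$$|\mathbb F|^{s_fr}\big(|\mathcal Z_t|/|\mathbb F|^{2s_f}\big)^r\le2^{-r}.$$

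A union bound with $r=8\beta T^4$ proves the claim. □

Fix such maps. The class is now fully defined.

### C.2 A path selected during the run is hard

*Proof of Theorem 3(b).* Draw all secrets uniformly and independently, and place them in $\mathcal F_0$. At round $t$, draw an independent Bernoulli variable $b_t$ of mean $1/M$. A round is *active* if fewer than $2k$ earlier rounds of its epoch have $b_r=1$. It is *revealed* if it is active and $b_t=1$.

When epoch $e$ ends, let $S_e$ consist of its revealed rounds, completed to size $2k$ by its earliest other rounds. These choices define a random path $u\in\mathcal U$. Since a header uses only earlier revoked sets, $u_t$ is $\mathcal F_{t-1}$-measurable.

On active rounds, set $g_t=-\mu u_t$ and $\widehat g_t=Mb_tg_t$. On other rounds, set both to zero. The noise is centred, and its conditional $p$-th moment is at most $2\mu^pM^{p-1}\le\sigma^p$. So this is a source.

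Condition on all the $b_t$ and on the learner's seed. The revoked sets are now fixed. Change variables from the secrets to the collection

$$(\psi_e)_e,\qquad(r_{ef})_{e<f},\qquad(c_{ef})_{e<f}. \tag{17}$$

This is a bijection. Indeed, one recovers $\phi_M,\phi_{M-1},\dots$ in turn from $K_{ef}=c_{ef}-\mathrm{Enc}_f(\phi_f)$ and (16). The variables in (17) are therefore independent and uniform. Moreover, recovering $\phi_f$ uses only variables whose first index is at least $f$.

Take an active round $t$ in epoch $e$. We determine how the learner's view and $u_t$ depend on $\psi_e$, with the other variables in (17) held fixed.

- Labels of earlier revealed rounds are functions of remainders and ciphertexts, because those rounds are revoked.
- The label $\ell_t$ is a function of remainders, ciphertexts and $(\phi_f)_{f>e}$. It does not depend on $\psi_e$.
- The past feedback depends on $\psi_e$ only through its values at fewer than $2k$ other points.

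The values of $\psi_e$ at any $2k$ distinct points are independent and uniform. Hence $\chi(\psi_e(t))$ is a fair sign independent of $(x_t,\ell_t)$, and $\mathbb E\langle u_t,x_t\rangle=0$.

Each active round thus contributes $\mu$ to the expected regret against $u$. The number of ones among the $b_t$ of an epoch has mean $k$ and variance at most $k$. By Chebyshev's inequality, all its rounds are active with probability at least $1-1/k\ge7/8$. Therefore $\mathbb ER_T(u)\ge\frac78\mu T$. Since $R_T(u)\le2\mu T$, we also get $\mathbb P(R_T(u)\ge\mu T/2)\ge1/4$. □

### C.3 Every fixed path is easy

*Proof of Theorem 3(a).* In each epoch $f$, run the algorithm of Lemma A.3 on the following experts. One expert always plays zero. There is also an expert for each round $t$ of the epoch, each position in $\mathcal L_t$, and each position in $\mathrm{Enc}_f^{-1}(\mathcal Z_t)$, with both sets ordered lexicographically. This expert plays zero through round $t$. Afterwards it follows the path determined by the indicated header and secret. If either position is empty or the header is not well formed, it keeps playing zero.

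These experts are predictable. By Lemma 4, they can be indexed by a fixed set of size $N\le1+16\beta T^7$. Take $a=C(M+\log(T/\delta))$, with $C$ large enough that $M(N+1)e^{-a}\le\delta$. If $a>L$, then (6) follows from $R_T\le GDT$. So assume $a\le L$.

Fix $u\in\mathcal U$, together with its secrets and revoked sets. Call an unrevoked round $t$ a *hit* if $\ell_t\in\mathcal L_t$, and let $\pi_t$ be the conditional probability of a hit. Split $\langle g_t,u_t\rangle=\mathbb E_{t-1}\langle\widehat g_t,u_t\rangle$ according to whether a hit occurs. Hölder's inequality gives

$$|\langle g_t,u_t\rangle|\le(G+\sigma)/T+G\pi_t+\sigma\pi_t^q. \tag{18}$$

Along the unrevoked rounds of an epoch, $\exp\sum_t(\pi_t/2-\mathbf 1\{\text{hit at }t\})$ is a nonnegative supermartingale. By the maximal inequality, with probability at least $1-e^{-a}$, every initial segment $I$ of these rounds satisfies

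$$\sum_{t\in I}\pi_t\le2(n_I+a),$$

where $n_I$ is the number of hits in $I$. Using (18), concavity and $a\le L$, we then have

$$\sum_{t\in I}|\langle g_t,u_t\rangle|\le2Gn_I+2\sigma L^{1/p}n_I^q+C\Phi_L(a). \tag{19}$$

With probability at least $1-\delta$, both (19) and the conclusion of Lemma A.3 hold in every epoch. Work on this event. Aggregation costs $CM\Phi_L(a)$ in total. It remains to choose one expert in each epoch and bound its regret against $u$. Our chosen experts always play either $0$ or $u_t$, so all the revoked rounds together cost at most $2kMG=2GL$.

Call epoch $f$ *open* if some epoch $e<f$ has at least $j_{ef}$ hits. Epoch 1 is not open. Let $f^*$ be the last epoch that is not open.

- **Epochs $f>f^*$.** At the first hit $t$ of the epoch, the true header is listed and $\mathrm{Enc}_f(\phi_f)\in\mathcal Z_t$. Some expert therefore plays zero through $t$ and agrees with $u$ afterwards. If there is no hit, use the zero expert. In either case (19) applies with $n_I\le1$, and the unrevoked rounds cost at most $C\Phi_L(a)$.
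- **Epoch $f^*$.** The zero expert costs at most $GL$.
- **Epochs $e<f^*$.** Since $f^*$ is not open, epoch $e$ has fewer than $j_{ef^*}$ hits, and hence at most $k2^{e-f^*}$. Use the zero expert. Summing (19) over these epochs gives at most

$$2Gk+\frac{2\sigma L^{1/p}k^q}{2^q-1}+CM\Phi_L(a)\le2GL+\frac3q\,\sigma LM^{-q}+CM\Phi_L(a).$$

Adding these costs and using $L=T/M$ proves (6). □

### C.4 Choice of parameters

Taking $\delta=1/M$ in (6) and using $R_T\le2GT$ shows that

$$V_T(\mathcal U)\le\frac Cq(G+\sigma M^{-q})L+CM\Phi_L\big(M+\log(TM)\big). \tag{20}$$

*Proof of Corollary 2.* Take

$$M=\lfloor(\log_2d)/10\rfloor,\qquad k=\lceil M^{2+1/q}\rceil,\qquad\sigma=GM^q .$$

For large $d$ we have $T^732^M\le d$ and $\Lambda_T=O(M)$. Since $L\ge M^{3+1/q}$, every $a=O_p(M^2)$ satisfies $M\Phi_L(a)=O_p(GL)$. Also $\Phi_T(1)\le M\Phi_L(1)$. Thus (20) gives $V_T+\Phi_T(1)=O_p(GT/M)$, whereas Theorem 3(b) gives $W_T\ge7GT/16$. This proves the displayed inequality and the assertion about Theorem 1.

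For Theorem 2, take $\delta=1/8$, so that $8\Lambda_Th_T=O_p(M^2)$. By (6), the hypothesis holds with $B_T(u,8\Lambda_Th_T)=O_p(GT/M)$ on $\mathcal U$ and with all other values of $B$ infinite. Since $T\ge M^{4+1/q}$, we have $\Lambda_T\Phi_T(h_T)=o(GT)$. A multiplier $o(M)$ would therefore give uniform regret $o(GT)$ with probability at least $7/8$. This contradicts Theorem 3(b). □

*Proof of Corollary 3.* Proposition 1 gives the upper bound $6\varepsilon+5\varepsilon^q\le11\varepsilon^q$.

For the lower bound, take $M\ge3$ and $k=\lceil M^{1/q}\rceil$. Then $M+\log(TM)\le CM/q$ and $L\ge M^{1+1/q}$. By (20) and Theorem 3(b), there is a universal $C_1\ge2$ such that

$$V_T(\mathcal U)\le\frac{C_1GT}{qM},\qquad W_T(\mathcal U)\ge\frac7{16}\,GTM^{-q}.$$

Choose $M=\lceil C_1/(q\varepsilon)\rceil$. Then $V_T\le\varepsilon GDT$, and $M^{-q}\ge c\varepsilon^q$ because $q^q\ge e^{-1/e}$. Finally, for $p=2$ the same family has $T=M^4$, which gives the exponents $3/4$ and $7/8$. □
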